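\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\SK}{\mathbb{S}_K}
\newcommand{\pl}{\boldsymbol{pl}}

\title{Consistency of Copeland and FAS for Plackett-Luce Data:\\ An Urn Proof for Rank-Dependent Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rank aggregation from independent Plackett-Luce rankings with distinct positive weights, where each ranking is seen only on a random set of positions, chosen independently of the ranking. For sets of two positions, Ahmadi Fahandar, H\"ullermeier and Couso showed that Copeland ranking and three feedback arc set methods are consistent. We give a short, self-contained proof of this result. The ranking is generated by drawing items with replacement, and the drawing is stopped once two given items have both appeared. At that moment, the loser has been drawn exactly once and the winner at least once. This observation replaces the comparison of full rankings by a comparison of two monomials, and the law of large numbers finishes the proof. The argument gives almost sure recovery, and it applies to any distribution of position sets that retains at least two positions with positive probability.
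\end{abstract}

\section{Introduction}

Rankings collected in surveys and in machine learning applications seldom list all items. Which items are listed often depends on how well they did: a respondent names two favorites, or a race report names the medalists. Pairwise winning frequencies computed from such data are in general biased.

\citet{fhc17} modeled this situation by \emph{rank-dependent coarsening}, in which a full ranking is observed on a random set of positions. Their main theoretical result (Theorems~5 and~6 of their paper) concerns Plackett-Luce (PL) rankings with distinct positive weights, observed on two positions. It states that Copeland ranking and the feedback arc set methods FAS, FAS(R) and FAS(B) recover the order of the weights in the limit, whatever the distribution of the two positions. The heart of the matter is that a heavier item is seen beating a lighter one more often than the reverse. They reach this fact through full rankings, comparing the probability of a ranking with that of the ranking in which the two items are transposed, and then transferring the inequality to the coarsened data.

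This paper shows that full rankings need not be compared at all. We draw items with replacement and stop as soon as the two items of interest have appeared. If the winner has weight $x$ and the loser has weight $y$, their contribution to the probability of the draws is $x^m y$, where $m \geq 1$ counts the draws of the winner. The rest of that probability does not depend on which of the two is the winner. Thus, the required inequality comes down to
\begin{equation}\label{eq:mono}
x^m y \;\geq\; y^m x \qquad \text{for } x > y > 0,\ m \geq 1, \quad \text{strictly if } m \geq 2 .
\end{equation}

After fixing notation (Section~2), we describe the data generating process (Section~3) and the four methods (Section~4). We then state the results and compare the argument with earlier ones (Section~5). The complete proofs are in the supplementary section at the end. The only theorem they use without proof is the strong law of large numbers.

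\section{Preliminaries and Notation}

We keep the notation of \citet{fhc17}. There are $K \geq 2$ items $a_1, \ldots, a_K$, and $[K] = \{1, \ldots, K\}$. A ranking is a permutation $\pi \in \SK$, where $\pi(k)$ is the position of $a_k$ and position $1$ is the best. We write $a_i \succ a_j$ if $a_i$ is placed before $a_j$. The letters $i,j,k$ index items, while $r,s,t$ index positions.

\section{Setting}

\subsection{The Plackett-Luce Model}

Given weights $\theta_1, \ldots, \theta_K > 0$, the PL model \citep{luce59,plackett75} is the distribution
\begin{equation}\label{eq:pl}
\pl_\theta(\pi) = \prod_{t=1}^K \frac{\theta_{\pi^{-1}(t)}}{\theta_{\pi^{-1}(t)} + \cdots + \theta_{\pi^{-1}(K)}} \, .
\end{equation}
Rescaling the weights does not change (\ref{eq:pl}), so we take $\sum_k \theta_k = 1$. For distinct weights, the target ranking $\pi^*$ lists the items by decreasing weight.

The model has a well-known \emph{urn description} \citep[see, e.g.,][Section~1]{gnedin23}: draw items independently with replacement, $a_k$ with probability $\theta_k$, and rank them in order of first appearance. To verify it, note that every item appears almost surely. Once items of total weight $z<1$ have appeared, a given unseen item $a_k$ is the next new one with probability $\sum_{n \geq 0} z^n \theta_k = \theta_k/(1-z)$, which is the corresponding factor in (\ref{eq:pl}).

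\subsection{The Data Generating Process}

One observation is produced by drawing $\pi$ from $\pl_\theta$ and, independently, a set of positions $A \subseteq [K]$. The items on these positions are reported in their order, but the positions themselves are not. For $r<s$, let
\[
\lambda_{r,s} = P(r \in A \text{ and } s \in A) .
\]
The consistency theorems of \citet{fhc17} concern the case where $|A| = 2$ always, so that the $\lambda_{r,s}$ form an arbitrary probability distribution on pairs of positions. We only need one of them to be positive.

For $i \neq j$, let $q_{i,j}$ be the probability that an observation contains both $a_i$ and $a_j$, with $a_i \succ a_j$. The data are independent repetitions of this experiment, and $c_{i,j}$ is the number of times this event occurs among the first $N$ observations.

\section{Rank Aggregation Methods}

Let $\hat p_{i,j} = c_{i,j}/(c_{i,j} + c_{j,i})$ for $i \neq j$. The conventions used for $0/0$ and for breaking ties will not matter.

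\subsection{Copeland}

Copeland ranking sorts the items by decreasing score, where the score of $a_i$ is the number of $j \neq i$ with $\hat p_{i,j} > 1/2$.

\subsection{Feedback Arc Set}

Given edge weights $w_{i,j}$, a feedback arc set method returns a ranking that minimizes
\[
\operatorname{cost}(\pi) = \sum_{(i,j):\ \pi(i) < \pi(j)} w_{j,i} \, .
\]
The choices $w_{i,j} = c_{i,j}$, $w_{i,j} = \hat p_{i,j}$ and $w_{i,j} = \mathbb{I}(\hat p_{i,j} > 1/2)$ define FAS, FAS(R) and FAS(B), respectively.

\section{Consistency}

Throughout this section, the data are generated as in Section~3.

\medskip\noindent
\textbf{Definition 1:} A method whose output on $N$ observations is $\hat\pi_N$ is called \emph{consistent} if $\lim_{N \to \infty} P(\hat\pi_N = \pi^*) = 1$.

\medskip\noindent
\textbf{Lemma 2:} Suppose that all weights are positive and that $\lambda_{r,s} > 0$ for some $r<s$. If $\theta_i > \theta_j$, then $q_{i,j} > q_{j,i}$.

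\medskip
The idea is already visible for top-2 observations, where $A = \{1,2\}$. Here, $a_i \succ a_j$ is observed exactly when the draws begin with one or more copies of $a_i$ followed by $a_j$. Hence
\[
q_{i,j} = \sum_{m \geq 1} \theta_i^m \theta_j \, , \qquad q_{j,i} = \sum_{m \geq 1} \theta_j^m \theta_i \, ,
\]
and (\ref{eq:mono}) applies term by term. For $\theta = (14,5,1)/20$, these sums give $q_{1,2} = 665/1140$ and $q_{2,1} = 266/1140$, as in the example of \citet[Section~4.3]{fhc17}. The proof of the lemma shows that an arbitrary coarsening only attaches nonnegative coefficients to the terms, the same ones in both sums.

\medskip\noindent
\textbf{Theorem 3:} Suppose that the weights are positive and pairwise distinct, and that $\lambda_{r,s} > 0$ for some $r<s$. Then, almost surely, Copeland ranking, FAS, FAS(R) and FAS(B) all return $\pi^*$ for all sufficiently large $N$. In particular, the four methods are consistent.

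\medskip
With $|A| = 2$, this contains Theorems~5 and~6 of \citet{fhc17}, for every $K$ and every distribution $\lambda$, degenerate ones included.

To see what has been simplified, consider the route laid out by Lemmas~2--4 of that paper. Its supplement was not available to us, so we compare with the shortest completion of this route that we know. We are not aware of a later proof. One first takes a ranking $\pi$ with $\pi(i) = r < s = \pi(j)$ and the ranking $\pi'$ in which $a_i$ and $a_j$ are transposed. Regrouping the numerators in (\ref{eq:pl}) and comparing the denominators before, between and after the two positions gives
\begin{equation}\label{eq:ratio}
\frac{\pl_\theta(\pi)}{\pl_\theta(\pi')} = \prod_{t=r+1}^{s} \frac{R_t + \theta_i}{R_t + \theta_j} \, ,
\end{equation}
where $R_t$ is the total weight of the other items on positions $t, \ldots, K$. In a second step, the resulting inequality is carried over to $q_{i,j}$ and $q_{j,i}$ by reindexing a sum over rankings along $\pi \mapsto \pi'$.

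The inequality of the first step is known as complete consensus \citep{henery81,cfv91}. It can also be derived from a monotone likelihood ratio, after representing PL by independent exponential variables. For adjacent positions, (\ref{eq:ratio}) has a single factor; see \citet[Proposition~2.2]{cdk23} and \citet[Equation~(3)]{gnedin23}. The adjacent inequalities alone do not suffice, however. For $\theta_1 > \theta_2 > \theta_3$, no sequence of favorable adjacent transpositions leads from $a_2 \succ a_3 \succ a_1$ to $a_1 \succ a_3 \succ a_2$.

Our proof also exploits the symmetry between the two items, but it has one step in place of these two: it writes down $q_{i,j}$ and $q_{j,i}$ directly. Because the draws are independent, there are no denominators to track, no ranges of positions to distinguish, and no intermediate statement about full rankings. The price is the urn description, verified in Section~3.1. The earlier route is elementary as well, so the saving is one of computation and of intermediate steps. The passage from correct majorities to Theorem~3 is the standard argument for pairwise-majority consistent rules \citep[cf.][]{cps13}, and we claim no novelty for it. We apply it to the raw counts, which treats the four methods together.

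\section{Summary and Conclusion}

We gave a short proof that Copeland ranking and three feedback arc set methods are consistent for PL rankings with distinct positive weights, under any rank-dependent coarsening that retains at least two positions with positive probability. The theorem for pairwise observations is due to \citet{fhc17}, and the urn description is classical. Our contribution is the stopping argument that connects them. It also explains why coarsening preserves majorities: before a comparison is complete, only its winner can be drawn repeatedly, and repetitions favor the heavier item.

The argument uses only the direction of each majority. It does not decide the consistency of methods such as Borda count or Bradley-Terry-Luce estimation, which \citet{fhc17} left open.

\appendix
\section{Supplementary Material: Proofs}

\begin{proof}[Proof of Lemma 2]
Draw from the urn until both $a_i$ and $a_j$ have appeared. Record the draws, writing $\mathsf{W}$ (winner) for whichever of the two came first and $\mathsf{L}$ (loser) for the other; the remaining items keep their names. The possible records are the finite words $u$ with $m(u) \geq 1$ letters $\mathsf{W}$ and a single $\mathsf{L}$, which stands at the end.

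Since items are ranked by first appearance, $u$ determines the positions $r<s$ of the winner and the loser. As $A$ is independent of the draws, both are observed with probability $\lambda_{r,s}$. Let $b(u)$ be $\lambda_{r,s}$ times the product of the weights of the letters of $u$ other than $\mathsf{W}$ and $\mathsf{L}$, repetitions included. A record together with the name of the winner specifies the draws up to the stop, and these draws are independent. Therefore
\[
q_{i,j} = \sum_u b(u)\, \theta_i^{m(u)} \theta_j \, , \qquad
q_{j,i} = \sum_u b(u)\, \theta_j^{m(u)} \theta_i \, .
\]
Both sums are finite, being probabilities, and by (\ref{eq:mono}) the first dominates the second term by term. For strictness, take $r<s$ with $\lambda_{r,s} > 0$ and a word of $s$ distinct letters with $\mathsf{W}$ in place $r$ and $\mathsf{L}$ in place $s$. Doubling its $\mathsf{W}$ gives a record with $b(u) > 0$ and $m(u) = 2$.
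\end{proof}

\begin{proof}[Proof of Theorem 3]
By the strong law of large numbers, $c_{i,j}/N \to q_{i,j}$ almost surely for each of the finitely many pairs $(i,j)$. By Lemma~2, it follows that almost surely, for all sufficiently large $N$,
\[
c_{i,j} > c_{j,i} \, , \quad \text{and hence} \quad \hat p_{i,j} > \tfrac12 > \hat p_{j,i} \, , \qquad \text{whenever } \theta_i > \theta_j .
\]
For such $N$, the Copeland score of an item is the number of lighter items, so Copeland ranking returns $\pi^*$. Moreover, all three choices of edge weights satisfy $w_{i,j} > w_{j,i}$ whenever $\theta_i > \theta_j$. A ranking pays the smaller weight $w_{j,i}$ for this pair if it orders the pair as $\pi^*$ does, and the larger weight $w_{i,j}$ otherwise. So $\pi^*$ is the unique ranking of minimal cost. Finally, for each method, $\mathbb{I}(\hat\pi_N = \pi^*) \to 1$ almost surely implies $P(\hat\pi_N = \pi^*) \to 1$.
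\end{proof}

\end{document}
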